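# Conjugate phase retrieval on local graphs needs four times the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how sparse a graph on the real line can be if the absolute magnitudes on its vertices and the relative magnitudes on its edges determine every complex-valued bandlimited signal, up to a unimodular constant and conjugation. When the edges have bounded length, we prove that the vertices and the edges must each have upper density at least twice the Nyquist rate. Hence four times the Nyquist rate, which is known to suffice, is the exact minimum. The bound on the edges persists when the modulus of the signal is known on the whole line, and the graph need not be periodic, connected or separated. The proof constructs, for every sparser graph, a bandlimited signal of nonconstant phase whose edges are all collinear. We also show that twice the Nyquist rate is the critical edge density for $\mathbb R^d$-valued signals in every dimension $d\ge2$.

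## 1. Introduction

Phase retrieval is the problem of recovering a signal from the moduli of linear measurements. Its basic infinite-dimensional setting is the Paley-Wiener space

$$PW_B^p=\{f\in L^p(\mathbb R):\operatorname{supp}\mathcal Ff\subset[-B,B]\},\qquad \mathcal Ff(\xi)=\int f(t)e^{-2\pi it\xi}dt,$$

whose Nyquist rate is $2B$. Real-valued signals are determined up to a sign by unsigned samples at twice this rate [17]. For complex-valued signals, several schemes work at or just above four times this rate, including structured modulations for generic signals [16], Gabor measurements [18] and wavelet measurements [13]. In finite dimensions, a factor of about four is forced by topology [8].

Measurements with real coefficients do not separate $f$ from $\overline f$. We write $f\sim g$ if $f=e^{i\alpha}g$ or $f=e^{i\alpha}\overline g$ for some $\alpha\in\mathbb R$. Recovery modulo $\sim$ is called conjugate phase retrieval [4, 7]. Using a theorem of McDonald [14], Lai, Littmann and Weber [10] recovered all signals in $PW_B^2$ at four times the Nyquist rate. They also recovered generic signals at three times that rate.

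Cheng, Wu and Xian [5] placed these schemes on a graph $\mathcal G=(V,E)$ with $V\subset\mathbb R$, where the data are

$$|f(x)|,\ x\in V,\qquad\text{and}\qquad |f(x)-f(y)|,\ (x,y)\in E.\tag{1.1}$$

They propagate the phase through *non-collinear* edges, those with $f(x)\overline{f(y)}\notin\mathbb R$. This gives two graphs that work at three times the Nyquist rate, provided certain edges are non-collinear for the unknown signal. Some proviso is needed. For example, let $B=1/2$ and join two integers when their distance is $1$ or $2$. Then the inequivalent signals $\operatorname{sinc}(t)\pm\operatorname{sinc}(t-3)$ have the same data.

One may hope that a better graph avoids such exceptions at a similar cost. This leads to our question: *how many edges are needed before every signal that is not a multiple of a real one has at least one non-collinear edge?*

We answer it for *local* graphs, whose edges have bounded length. The edges must have density at least twice the Nyquist rate, see Theorem 2.2. Below that density conjugate phase retrieval fails, even if $|f|$ is known everywhere, see Theorem 2.3. So the least rate of a local graph that determines all signals is exactly four times the Nyquist rate, see Theorem 2.4. This is a necessary density condition in the spirit of Landau [11]. We know of no earlier sharp lower bound for the data (1.1). We make no claim about edges of unbounded length or about general convolution measurements.

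The main difficulty is the bound on the edges. It amounts to finding real bandlimited functions $a_0,a_1$ whose ratio is nonconstant and takes equal values at the two ends of each edge. The closest earlier result is that of Eremenko, Gabrielov, Shapiro and Vainshtein [6], who found real rational functions of degree $d$ identifying $2d-2$ pairs of points that lie in disjoint arcs. Here there are infinitely many pairs, and they may cross, nest or cluster.

In Section 3 we show that local linear conditions of density below the Nyquist rate can be solved with uniform bounds once a small proportion of them is dropped. The proof combines a subharmonicity estimate in the style of Herman [9] with an elementary form of restricted invertibility, cf. [3]. In Section 4 we let $a_0$ and $a_1$ meet these conditions on alternate long intervals. This is a nonlinear version of the splitting behind the complement property [2, 17]. Section 5 treats vector-valued signals and the short-time Fourier transform (STFT). A classical interpolation lemma is proved in the appendix.

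## 2. Conjugate phase retrieval on local graphs

The upper density of a counting function $n(I)$ of bounded intervals is

$$\limsup_{r\to\infty}\ \sup_{|I|=r}\frac{n(I)}r.$$

For $X\subset\mathbb R$, we denote by $D^+(X)$ the upper density of $\#(X\cap I)$. A simple graph $\mathcal G=(V,E)$ with $V\subset\mathbb R$ is **local** if $D^+(V)<\infty$ and $\sup_{(x,y)\in E}|x-y|<\infty$.

Let $v(I)$ be the number of vertices in $I$, and let $e(I)$ be the number of edges with both ends in $I$. We denote the upper densities of $e$, $v+e$ and $\min(v,e)$ by $D^+(E)$, $D^+(\mathcal G)$ and $\Delta(\mathcal G)$ respectively. Thus $D^+(\mathcal G)$ is the sampling rate of (1.1), and

$$\Delta(\mathcal G)\le\min\big\{D^+(V),\ D^+(E),\ \tfrac12D^+(\mathcal G)\big\}.\tag{2.1}$$

We say that $\mathcal G$ **does conjugate phase retrieval** if any $f,g\in PW_B^2$ with the same data (1.1) satisfy $f\sim g$. The following sufficient condition is known.

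**Lemma 2.1** ([5, Theorem 3.2]; see also [10, 14]). *Let $0<c\le\frac1{2B}$. Every $f\in PW_B^2$ is determined modulo $\sim$ by $|f(\frac n{4B})|$ and $|f(\frac n{4B}+c)-f(\frac n{4B})|$, $n\in\mathbb Z$.*

Our main theorem goes in the opposite direction. It allows a set $Y$ of derivative samples, which may be empty.

**Theorem 2.2.** *Let $\mathcal G=(V,E)$ be a local graph, and let $Y\subset V$ satisfy*

$$\Delta(\mathcal G)+D^+(Y)<4B.\tag{2.2}$$

*Then there is $u\in PW_B^2$, not a constant multiple of a real-valued function, such that*

$$u(x)\overline{u(y)}\in\mathbb R\ \text{ for all }(x,y)\in E,\qquad u'(x)\overline{u(x)}\in\mathbb R\ \text{ for all }x\in Y.$$

The proof is given in Section 4. We first draw the consequences.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, there are $f,g\in PW_B^2$ with $f\not\sim g$ such that $|f|=|g|$ on $\mathbb R$, $|f'|=|g'|$ on $Y$, and*

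$$f(x)\overline{f(y)}=g(x)\overline{g(y)},\qquad (x,y)\in E.\tag{2.3}$$

*In particular, $f$ and $g$ have the same data (1.1).*

*Proof.* Choose $\epsilon>0$ so that (2.2) holds with $B-\epsilon$ in place of $B$. Let $u\in PW^2_{B-\epsilon}$ be given by Theorem 2.2, and put

$$f(t)=e^{2\pi i\epsilon t}u(t),\qquad g(t)=e^{2\pi i\epsilon t}\overline{u(t)}.$$

Then $|f|=|g|$, and (2.3) holds because $u(x)\overline{u(y)}$ is real. Also $|f'|=|u'+2\pi i\epsilon u|$ and $|g'|=|u'-2\pi i\epsilon u|$, and these agree wherever $u'\overline u$ is real.

If $f=e^{i\alpha}g$, then $e^{-i\alpha/2}u$ is real-valued. If $f=e^{i\alpha}\overline g$, then $e^{4\pi i\epsilon t}$ is constant on the nonempty open set where $u\ne0$. Both are impossible. ∎

**Theorem 2.4.** *If a local graph $\mathcal G=(V,E)$ does conjugate phase retrieval in $PW_B^2$, then*

$$D^+(V)\ge4B,\qquad D^+(E)\ge4B,\qquad D^+(\mathcal G)\ge8B.$$

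*The path through $\frac1{4B}\mathbb Z$ does conjugate phase retrieval and attains all three bounds.*

*Proof.* The bounds follow from (2.1) and Theorem 2.3 with $Y=\emptyset$. For the path, apply Lemma 2.1 with $c=\frac1{4B}$. ∎

**Remark 2.5.** (a) By (2.3), the two signals also share every measurement $|\lambda f(x)+\mu f(y)|$ with $\lambda,\mu\in\mathbb C$ and $(x,y)\in E$. So the same bounds hold for ordinary phase retrieval by polarization along edges, as in [1].

(b) Take $V=Y$ and $E=\emptyset$. Then $|f|$ on $\mathbb R$ and $|f'|$ on $Y$ can determine all signals modulo $\sim$ only if $D^+(Y)\ge4B$. The set $Y=\frac1{4B}\mathbb Z$ suffices by [10, Theorem 5], so this is sharp too.

(c) Upper densities cannot be replaced by lower ones. For $0<c<\frac1{4B}$, the path through $\{cn:n\ge0\}$ determines $|f|^2$ and $|f(\cdot+c)-f|^2$ by Carlson's theorem. Hence it does conjugate phase retrieval.

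**Example 2.6.** (a) Let $V=c\mathbb Z$, and join $cn$ to $c(n+q)$ for $q$ in a finite set $Q\subset\mathbb N$ containing $1$. This circulant graph does conjugate phase retrieval if and only if $c\le\frac1{4B}$, however large $Q$ is. For sufficiency, apply Lemma 2.1 in $PW^2_{1/(4c)}$.

(b) Let $V=c\mathbb Z$ with $c<\frac1{4B}$, and let $E$ be any perfect matching with edges of bounded length. The vertices determine $|f|$ everywhere. Moreover, no nonzero signal vanishes at one end of every edge, since such a set of ends has uniform density $\frac1{2c}>2B$. Nevertheless, conjugate phase retrieval fails whenever $c>\frac1{8B}$. At $c=\frac1{8B}$, the matching of consecutive points succeeds by Lemma 2.1.

## 3. Local linear constraints in the Paley-Wiener space

Fix $M>2$ and integers $N>m\ge1$. Put

$$U=[-\tfrac M2+1,\tfrac M2-1],\qquad U_k=U+kM,\qquad \tau_kF=F(\cdot+kM),\qquad k\in\mathbb Z.$$

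Let $\|F\|_k$ be the maximum of $|F^{(j)}(t)|$ over $0\le j\le N$ and $|t-kM|\le M/2$. Let $\Pi_n$ be the space of real polynomials of degree less than $n$, with the Euclidean norm of the coefficients. Real linear maps are extended complex-linearly when needed.

Let $w$ be a monic polynomial of degree $n\le N$ with all roots in $U$. For $F$ smooth on $U$, we denote by $[F]_w\in\Pi_n$ its Hermite interpolant at the roots of $w$. If $F$ is a polynomial, this is its remainder modulo $w$. Newton's formula gives

$$\|[F]_w\|\le C\|F\|_{C^N(U)},\tag{3.1}$$

where $C$ depends only on $M$ and $N$. Also $[GF]_w=[G[F]_w]_w$, and $[[F]_w]_q=[F]_q$ when $q$ divides $w$.

A **constraint** is a pair $(w,H)$, where $w$ is monic of degree $N$ with all roots in $U$, and $H\subset\Pi_N$ is a subspace of codimension $m$. It stands for the $m$ linear conditions $[F]_w\in H$. The constraints form a compact metric space $\Omega$. If $G$ is real, smooth and nowhere zero on $U$, then $G\cdot H=\{[Gp]_w:p\in H\}$ also has codimension $m$, and

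$$[F]_w\in H\iff[GF]_w\in G\cdot H.\tag{3.2}$$

The simplest constraints are the Hermite conditions $[F]_q=0$. They are covered by the following classical lemma, proved in the appendix.

**Lemma 3.1.** (a) *If $D^+(Z)<2\sigma$, then some nonzero real $h\in PW_\sigma^2$ vanishes on $Z$.*

(b) *Let $m/M<2\sigma$, and let $q_k$, $k\in\mathbb Z$, be monic of degree $m$ with roots in $U$. There are linear maps $\psi_k$ from $\Pi_m$ to the real functions in $PW_\sigma^2$ such that*

$$[\tau_l\psi_kp]_{q_l}=\delta_{kl}\,p,\qquad \|\psi_kp\|_l\le C(1+|k-l|)^{-3}\|p\|,\qquad k,l\in\mathbb Z,$$

*where $C$ depends only on $m,M,N,\sigma$.*

Next we show that an exponential weight brings most constraints close to Hermite conditions. Call $(w,H)$ **$(\gamma,\eta)$-regular** if there are a monic divisor $q$ of $w$ of degree $m$ and a linear map $\widetilde W:\Pi_N\to\Pi_m$ such that

$$\ker\widetilde W=e^{\gamma t}\cdot H,\qquad \|\widetilde W-[\,\cdot\,]_q\|<\eta.$$

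**Lemma 3.2.** *For $\eta,\theta>0$ there is an integer $\Gamma=\Gamma(m,M,N,\eta,\theta)$ with the following property. For every finite family of constraints there is $\gamma\in\{1,\dots,\Gamma\}$ such that a proportion at least $1-\theta$ of the family is $(\gamma,\eta)$-regular.*

*Proof.* Fix $(w,H)$, and define $Ap=[tp]_w$ on $\Pi_N$. The eigenvalues of $A$ are the roots of $w$, so they are real. We have $e^{\gamma t}\cdot H=e^{\gamma A}H$, and the Plücker vector of this subspace is a finite sum of terms $\gamma^je^{\lambda\gamma}\xi_{j,\lambda}$ with $\lambda$ real. Dividing by the dominant factor $\gamma^je^{\lambda\gamma}$ shows that $e^{\gamma A}H$ has a limit $H^\infty$ in the Grassmannian as $\gamma\to+\infty$.

The limit is invariant under every $e^{\gamma A}$, and hence under $A$. It is therefore an ideal of codimension $m$ in $\mathbb R[t]/(w)$. This means that $H^\infty=\ker[\,\cdot\,]_q$ for a monic divisor $q$ of $w$ of degree $m$. Choose orthogonal maps $O_\gamma\to I$ taking $e^{\gamma A}H$ onto $H^\infty$. The maps $[\,\cdot\,]_q\circ O_\gamma$ show that $(w,H)$ is $(\gamma,\eta)$-regular for all large $\gamma$.

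The set $\Omega_\gamma$ of $(\gamma,\eta)$-regular constraints is open. Indeed, a small change of $(w,H)$ moves the roots of $w$ and the space $e^{\gamma A}H$ only slightly. One then takes a nearby divisor $q$ and composes $\widetilde W$ with an orthogonal map near $I$.

By dominated convergence, $\mu(\Omega_\gamma)\to1$ for every Borel probability measure $\mu$ on $\Omega$. So the weakly open sets $\{\mu:\mu(\Omega_\gamma)>1-\theta\}$, $\gamma=1,2,\dots$, cover the weakly compact space of these measures. Choose $\Gamma$ so that the first $\Gamma$ sets cover it, and take $\mu$ to be the empirical measure of the family. ∎

We now solve arbitrary constraints, with bounds that do not depend on the constraints or on their number.

**Lemma 3.3.** *Let $m/M<2\sigma$ and $0<\theta<1/4$. Let $J\subset\mathbb Z$ be finite, and let $(w_k,H_k)$, $k\in J$, be constraints. Then there is $J'\subset J$ with $\#J'\ge(1-2\theta)\#J$, and for $k\in J'$ there are linear maps $W_k:\Pi_N\to\Pi_m$ and $\varphi_k$ from $\Pi_m$ to the real functions in $PW_\sigma^2$, such that*

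1. *$\ker W_k=H_k$ and $\|W_k\|\le C$;*
2. *$W_l[\tau_l\varphi_kp]_{w_l}=\delta_{kl}\,p$ for all $l\in J'$;*
3. *$\|\varphi_kp\|_l\le C(1+\operatorname{dist}(l,J))^{-2}\|p\|$ for all $l\in\mathbb Z$.*

*The constant $C$ depends only on $m,M,N,\sigma,\theta$.*

*Proof.* All constants below depend only on these five parameters. We may assume $J\neq\emptyset$. Fix $\sigma'<\sigma$ with $m/M<2\sigma'$. By (3.1), the maps of Lemma 3.1(b) for $\sigma'$ satisfy

$$\|[\tau_l\psi_kp]_w\|\le C_1(1+|k-l|)^{-3}\|p\|$$

for all choices of $w$ and of the $q_k$. Choose $\eta\in(0,1)$ with $\eta C_1\sum_{j\in\mathbb Z}(1+|j|)^{-3}\le1/2$.

Lemma 3.2 gives $\gamma\in[1,\Gamma]$ and a set $J_1\subset J$ of $(\gamma,\eta)$-regular indices with $\#J_1\ge(1-\theta)\#J$. For $k\in J_1$, let $q_k$ and $\widetilde W_k$ be as in the definition of regularity, and put

$$W_kp=\widetilde W_k[e^{\gamma t}p]_{w_k}.$$

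Then (1) holds. Choose the remaining $q_k$ arbitrarily, and let $\psi_k$ be given by Lemma 3.1(b) for $\sigma'$.

*Step 1: a determinant estimate.* The complexification of $\Pi_m^{J_1}$ has dimension $n=m\#J_1$. For $\zeta\in\mathbb C$, define an operator $T(\zeta)$ on it by

$$(T(\zeta)c)_l=\widetilde W_l\Big[e^{(\gamma+\zeta)t}\,\tau_l\sum_{k\in J_1}\psi_kc_k\Big]_{w_l},\qquad l\in J_1.$$

By Schur's test, there is a constant $K\ge1$ with $\|T(\zeta)\|\le K$ for $|\zeta|\le\Gamma+1$. Moreover,

$$(T(-\gamma)c-c)_l=\sum_{k\in J_1}\big(\widetilde W_l-[\,\cdot\,]_{q_l}\big)[\tau_l\psi_kc_k]_{w_l},$$

so $\|T(-\gamma)-I\|\le1/2$ by the choice of $\eta$. Thus the entire function $\Phi(\zeta)=\det(T(\zeta)/K)$ satisfies

$$|\Phi(\zeta)|\le1\ \text{ for }|\zeta|\le\Gamma+1,\qquad |\Phi(-\gamma)|\ge(2K)^{-n}.$$

Let $\omega_0=\min\{1,2\pi(\sigma-\sigma')\}$, and slit the disc $|\zeta|<\Gamma+1$ along $[-i\omega_0,i\omega_0]$. On $[-\Gamma,-1]$, the harmonic measure of the slit is at least a constant $\alpha>0$. The two-constants theorem gives a real $\omega$ with $|\omega|\le\omega_0$ and

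$$|\Phi(i\omega)|\ge(2K)^{-n/\alpha}.\tag{3.3}$$

*Step 2: removing rows.* The rows of $T(i\omega)/K$ have norm at most one. Put $\delta=(2K)^{-m/(\alpha\theta)}$. As long as some row lies at distance less than $\delta$ from the span of the other remaining rows, remove it. Suppose that $r$ rows are removed in all.

The modulus of a determinant is the product of the distances from each row to the span of the later rows. Listing the removed rows first, in order of removal, gives $|\Phi(i\omega)|\le\delta^r$. By (3.3), $r\le\theta\#J_1$.

Let $J'$ consist of those $l\in J_1$ none of whose $m$ rows was removed. Then $\#J'\ge(1-2\theta)\#J$. For each remaining row there is a vector of norm at most $1/\delta$ on which that row equals one and the other remaining rows vanish. So for $k\in J'$ and $p\in\Pi_m$ there is a vector $c$, linear in $p$, with

$$\|c\|\le C\|p\|,\qquad (T(i\omega)c)_l=\delta_{kl}\,p\quad(l\in J').$$

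*Step 3: the functions $\varphi_k$.* With this $c$, put

$$(\varphi_kp)(t)=\Re\Big(e^{i\omega(t-kM)}\sum_{j\in J_1}(\psi_jc_j)(t)\Big).$$

This function lies in $PW^2_\sigma$ because $|\omega|\le2\pi(\sigma-\sigma')$. The maps $W_l$ and $[\,\cdot\,]_{w_l}$ are real, so for $l\in J'$

$$W_l[\tau_l\varphi_kp]_{w_l}=\Re\big(e^{i\omega(l-k)M}(T(i\omega)c)_l\big)=\delta_{kl}\,p.$$

This is (2). Summing the bounds of Lemma 3.1(b) over $j\in J_1$ gives (3). ∎

## 4. Signals with collinear edges in the Paley-Wiener space

Lemma 3.3 handles constraints of any density below the Nyquist rate with one function. We now handle twice that density with a ratio of two functions.

**Proposition 4.1.** *Let $m/M<4\beta$ and $0<\theta<1/4$, and let $(w_k,H_k)$, $k\in\mathbb Z$, be constraints. There are linearly independent real functions $a_0,a_1\in PW_\beta^\infty$ and a set $\mathcal K\subset\mathbb Z$ with $D^+(\mathbb Z\setminus\mathcal K)\le5\theta$ such that the following holds. For each $k\in\mathcal K$ there is $j\in\{0,1\}$ such that $a_{1-j}$ has no zero on $U_k$ and*

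$$[\tau_k(a_j/a_{1-j})]_{w_k}\in H_k.$$

*Proof.* Choose $\sigma,\rho$ with $m/M<2\sigma<\rho<4\beta$. Then choose $\epsilon>0$ with $\sigma+\epsilon\le\rho/2$ and $\rho/4+\epsilon\le\beta$. Fix a real Schwartz function $\kappa\in PW^2_\epsilon$ with $\kappa(0)=1$. Let $n$ be a large integer and $L=n/\rho$. The constants $C$ below do not depend on $n$.

*Step 1: splitting a lattice.* Put

$$P_0(t)=\prod_{j=0}^{n-1}2\sin\frac{\pi(t-j/\rho)}{2L},\qquad P_1(t)=\prod_{j=0}^{n-1}2\cos\frac{\pi(t-j/\rho)}{2L}.$$

Both functions lie in $PW^\infty_{\rho/4}$, and

$$s(t):=P_0(t)P_1(t)=\pm2\sin\pi\rho t.$$

The zero set $\Lambda_0$ of $P_0$ consists of the points of $\rho^{-1}\mathbb Z$ in the intervals $[\nu L,(\nu+1)L)$ with $\nu$ even. The zero set $\Lambda_1$ of $P_1$ consists of those with $\nu$ odd.

For real $F\in PW_\sigma^\infty$ and $j=0,1$, define

$$S_jF(t)=\sum_{\lambda\in\Lambda_j}\frac{F(\lambda)}{s'(\lambda)}\,\frac{\kappa(t-\lambda)}{t-\lambda},\qquad a_j=P_j\,(1+S_jF).\tag{4.1}$$

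For $\lambda\in\Lambda_j$, the function $P_j(t)\kappa(t-\lambda)/(t-\lambda)$ lies in $PW^2_\beta$ and is bounded by $\|P_j'\|_\infty|\kappa(t-\lambda)|$. Also $|s'(\lambda)|=2\pi\rho$. So the series for $a_j$ converges boundedly and locally uniformly, and $a_j\in PW_\beta^\infty$.

Apply the sampling theorem on $\rho^{-1}\mathbb Z$ to $F(\cdot)\kappa(t-\cdot)\in PW^2_{\rho/2}$, and evaluate at $t$. This gives

$$s\,(S_0F+S_1F)=F.\tag{4.2}$$

*Step 2: the ratio on a long interval.* Let $I_\nu=[(\nu+\theta)L,(\nu+1-\theta)L]$ for $\nu\in\mathbb Z$, and read the indices of $P,S,a,\Lambda$ modulo $2$. Let $\|\cdot\|_*$ be the $C^N$ norm on $\bigcup_\nu I_\nu$. It satisfies $\|G_1G_2\|_*\le C\|G_1\|_*\|G_2\|_*$.

Define $\mathcal EF=S_{\nu+1}F$ on $I_\nu$. Since $\operatorname{dist}(I_\nu,\Lambda_{\nu+1})\ge\theta L$ and $\kappa$ is a Schwartz function,

$$\|\mathcal EF\|_*\le CL^{-3}\|F\|_\infty.\tag{4.3}$$

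By (4.1) and (4.2), on $I_\nu$ we have

$$a_{\nu+1}=P_{\nu+1}(1+\mathcal EF),\qquad a_\nu P_{\nu+1}=s+F-s\,\mathcal EF.$$

So if $|\mathcal EF|<1$, then $a_{\nu+1}$ has no zero on $I_\nu$, and there

$$\frac{a_\nu}{a_{\nu+1}}=\frac{s+F+\mathcal NF}{P_{\nu+1}^2},\qquad\text{where}\quad \mathcal NF=-\frac{(2s+F)\,\mathcal EF}{1+\mathcal EF}.\tag{4.4}$$

*Step 3: the linear problem.* Put $J_\nu=\{k:U_k\subset I_\nu\}$ for $\nu\ne0$, and put $J_0=\emptyset$. For each $\nu$, apply Lemma 3.3 to the constraints

$$\big(w_k,\ (\tau_kP_{\nu+1}^2)\cdot H_k\big),\qquad k\in J_\nu.$$

These constraints depend on $n$, but the constant in that lemma does not. We obtain $J_\nu'$, $W_k$ and $\varphi_k$, and we set $\mathcal K=\bigcup_\nu J'_\nu$.

For $\nu\neq0$ we have $\#J_\nu\ge(1-2\theta)L/M-2$, and hence $\#J'_\nu\ge(1-4\theta)L/M-2$. Thus $D^+(\mathbb Z\setminus\mathcal K)\le4\theta+2M/L\le5\theta$ for large $n$.

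Let $\mathcal X=\ell^\infty(\mathcal K;\Pi_m)$. For $G$ with $\|G\|_*<\infty$ and for $c\in\mathcal X$, define

$$\mathcal LG=\big(W_k[\tau_kG]_{w_k}\big)_{k\in\mathcal K},\qquad \mathcal Rc=\sum_\nu F_\nu,\qquad F_\nu=\sum_{k\in J_\nu'}\varphi_kc_k.$$

By (3.1), $\|\mathcal LG\|\le C\|G\|_*$. Since $\#J'_\nu\le CL$, Lemma 3.3(3) gives

$$|F_\nu^{(j)}(t)|\le CL\,(1+\operatorname{dist}(t,I_\nu))^{-2}\|c\|,\qquad 0\le j\le N.$$

Also $\operatorname{dist}(I_\mu,I_\nu)\ge2\theta L|\mu-\nu|$. It follows that $\mathcal Rc$ is a real function in $PW_\sigma^\infty$, and that

$$\|\mathcal Rc\|_{C^N(\mathbb R)}\le CL\|c\|,\qquad \|\mathcal Rc-F_\nu\|_{C^N(I_\nu)}\le CL^{-1}\|c\|.\tag{4.5}$$

The second bound and Lemma 3.3(2) yield

$$\|\mathcal L\mathcal Rc-c\|\le CL^{-1}\|c\|.\tag{4.6}$$

*Step 4: the nonlinear problem.* By (3.2) and (4.4), the required constraints hold for all $k\in\mathcal K$ once $\mathcal L(s+F+\mathcal NF)=0$. For $F=\mathcal Rc$, this equation reads

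$$c=\Psi(c):=-\mathcal Ls+(c-\mathcal L\mathcal Rc)-\mathcal L\mathcal N\mathcal Rc.$$

Choose $C_2>0$, independent of $n$, with $\|\mathcal Ls\|\le C_2$. Let $c,\tilde c$ lie in the closed ball of radius $2C_2$ in $\mathcal X$, and put $F=\mathcal Rc$ and $\tilde F=\mathcal R\tilde c$. By (4.3) and (4.5),

$$\|2s+F\|_*\le CL,\qquad \|\mathcal EF\|_*\le CL^{-2},$$

$$\|F-\tilde F\|_*\le CL\|c-\tilde c\|,\qquad \|\mathcal EF-\mathcal E\tilde F\|_*\le CL^{-2}\|c-\tilde c\|.$$

For large $n$ we therefore have $|\mathcal EF|<1$ and $\|(1+\mathcal EF)^{-1}\|_*\le C$, and likewise for $\tilde F$. Hence

$$\|\mathcal NF-\mathcal N\tilde F\|_*\le CL^{-1}\|c-\tilde c\|.\tag{4.7}$$

By (4.6) and (4.7), $\Psi$ has Lipschitz constant at most $1/2$ on the ball when $n$ is large. Since $\|\Psi(0)\|\le C_2$, it maps the ball into itself and has a fixed point $c$. We define $a_0,a_1$ by (4.1) with $F=\mathcal Rc$.

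*Step 5: independence.* We have $F_0=0$ because $J_0=\emptyset$. So (4.5) and (4.7) with $\tilde c=0$ give $s+F+\mathcal NF=s+O(L^{-1})$ on $I_0$. For large $n$, (4.4) shows that $a_0/a_1$ takes both signs on $I_0$. Thus $a_0$ and $a_1$ are linearly independent. ∎

The constraints outside $\mathcal K$ have been dropped. For a graph this does no harm, because a common real factor can be made to vanish at the affected vertices.

*Proof of Theorem 2.2.* A dilation multiplies $B$ and all densities by the same factor. So we may assume that every edge has length less than $2$. Since $D^+(V)<\infty$, intervals of length $2$ contain at most some number $C_V$ of vertices.

Choose $\beta<B$ with $\Delta(\mathcal G)+D^+(Y)<4\beta$. For $M$ large we have $C_V/M<B-\beta$, and there is an integer $m$ with $1\le m<4\beta M$ and

$$\min\{v(U_k),e(U_k)\}+\#(Y\cap U_k)\le m,\qquad k\in\mathbb Z.\tag{4.8}$$

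Choose $N>m$ with $N\ge2v(U_k)$ for all $k$. Then choose $\theta\in(0,1/4)$ with $5\theta N/M<B-\beta$.

Let $w_k$ be monic of degree $N$, with all roots in $U$ and with at least a double root at $x-kM$ for each $x\in V\cap U_k$. Consider the following conditions on $p\in\Pi_N$:

- $p(x-kM)=p(y-kM)$ for each edge $(x,y)$ with both ends in $U_k$;
- $p'(x-kM)=0$ for each $x\in Y\cap U_k$.

The first group consists of $e(U_k)$ conditions on $v(U_k)$ values. So by (4.8), the solution space has codimension at most $m$. Let $H_k$ be a subspace of it that has codimension exactly $m$ in $\Pi_N$.

Apply Proposition 4.1. A function and its interpolant $[\,\cdot\,]_{w_k}$ have the same value and derivative at each double root of $w_k$. Hence, for $k\in\mathcal K$,

$$a_1(x)a_0(y)-a_0(x)a_1(y)=0\ \text{ on the edges in }U_k,\qquad a_1'a_0-a_0'a_1=0\ \text{ on }Y\cap U_k.\tag{4.9}$$

Let $Z=V\setminus\bigcup_{k\in\mathcal K}U_k$. Consecutive intervals $U_k$ are separated by gaps of length $2$, so

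$$D^+(Z)\le C_V/M+5\theta N/M<2(B-\beta).$$

By Lemma 3.1(a), some nonzero real $h\in PW^2_{B-\beta}$ vanishes on $Z$. Put $u=h(a_0+ia_1)\in PW_B^2$. Its real and imaginary parts are linearly independent, so $u$ is not a constant multiple of a real-valued function. We have

$$\Im\big(u(x)\overline{u(y)}\big)=h(x)h(y)\big(a_1(x)a_0(y)-a_0(x)a_1(y)\big),\qquad \Im(u'\overline u)=h^2(a_1'a_0-a_0'a_1).$$

Every edge either has an end in $Z$ or lies in a single $U_k$ with $k\in\mathcal K$. Every point of $Y$ lies in $Z$ or in such a $U_k$. The conclusion now follows from (4.9). ∎

## 5. Vector-valued and STFT phase retrieval

Under the identification $\mathbb C=\mathbb R^2$, conjugate phase retrieval is recovery up to an orthogonal matrix, and this makes sense in any dimension [4]. Let $PW^2_B(\mathbb R;\mathbb R^d)$ be the space of $\mathbb R^d$-valued functions with components in $PW_B^2$.

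The next theorem shows that the critical edge density is $4B$ for all $d\ge2$, whether one knows all the absolute magnitudes or none. Part (b) uses exponentially small perturbations of a lattice, a device of Olevskii and Ulanovskii [15].

**Theorem 5.1.** *Let $d\ge2$.*

(a) *Let $\mathcal G$ be local with $D^+(E)<4B$. Then some $\mathbf f\in PW^2_B(\mathbb R;\mathbb R^d)$ is not determined, up to an orthogonal matrix, by $\|\mathbf f(t)\|$, $t\in\mathbb R$, and $\|\mathbf f(x)-\mathbf f(y)\|$, $(x,y)\in E$.*

(b) *Let $0<c<\frac1{4B}$ and $x_n=c(n+2^{-|n|-1})$. Then every $\mathbf f\in PW^2_B(\mathbb R;\mathbb R^d)$ is determined, up to an orthogonal matrix, by $\|\mathbf f(x_{n+1})-\mathbf f(x_n)\|$, $n\in\mathbb Z$.*

*Proof.* Two $\mathbb R^d$-valued functions differ by an orthogonal matrix exactly when their kernels $\langle\mathbf f(x),\mathbf f(y)\rangle$ agree. So (a) follows from Theorem 2.3 by embedding $\mathbb R^2$ in $\mathbb R^d$.

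For (b), let $\mathbf g$ have the same data as $\mathbf f$, and put

$$\Theta(x,r)=\|\mathbf f(x+c+r)-\mathbf f(x)\|^2-\|\mathbf g(x+c+r)-\mathbf g(x)\|^2.$$

This function is real analytic, and each of its partial derivatives is bounded on $\mathbb R^2$. The functions $\Theta_k=\partial_r^k\Theta(\cdot,0)$ lie in $PW^1_{2B}$. With $r_n=x_{n+1}-x_n-c$, we have $\Theta(x_n,r_n)=0$ and $0<|r_n|\le c2^{-|n|}$.

Suppose that $\Theta\not\equiv0$, and let $k$ be the least index with $\Theta_k\not\equiv0$. Taylor's formula gives $\Theta_k(x_n)r_n^k=O(|r_n|^{k+1})$. Hence $\Theta_k(x_n)=O(2^{-|n|})$, and so $\Theta_k(cn)=O(2^{-|n|})$. By the sampling theorem,

$$\mathcal F\Theta_k(\xi)=c\sum_{n\in\mathbb Z}\Theta_k(cn)e^{-2\pi icn\xi},\qquad|\xi|\le\tfrac1{2c}.$$

The series is real analytic in $\xi$ and vanishes for $2B<|\xi|\le\frac1{2c}$. Thus $\Theta_k\equiv0$, a contradiction.

It follows that $\|\mathbf f(x)-\mathbf f(y)\|=\|\mathbf g(x)-\mathbf g(y)\|$ for all $x,y$. Letting $y\to\infty$ gives $\|\mathbf f(x)\|=\|\mathbf g(x)\|$. So the two kernels agree. ∎

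**Remark 5.2.** The factor four in Theorem 2.4 refers to the model (1.1), in which a magnitude is recorded at every vertex. Theorem 5.1 shows that on a suitable graph these magnitudes can be omitted, whereas no number of absolute magnitudes can replace the edges.

Finally, let $\mathcal V_\psi f(x,0)=\int f(t)\psi(t-x)\,dt$ be the STFT at frequency zero with a real window $\psi\in L^2(\mathbb R)$. In [5, Theorem 5.1], all signals are recovered from the windows $\psi$ and $\psi(\cdot-c)-\psi$ at four times the Nyquist rate. For windows such as the Gaussian, no local choice of positions and shifts does better.

**Theorem 5.3.** *Suppose that $|\mathcal F\psi|$ is bounded below by a positive constant on $[-B,B]$. Let $\mathcal G$ be local with $\Delta(\mathcal G)<4B$. Then there are $f\not\sim g$ in $PW_B^2$ with the same values of*

$$|\mathcal V_\psi f(t,0)|,\ t\in\mathbb R,\qquad\text{and}\qquad|\mathcal V_{\psi(\cdot-(y-x))-\psi}f(x,0)|,\ (x,y)\in E.$$

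*Proof.* The map $f\mapsto\mathcal V_\psi f(\cdot,0)$ is the Fourier multiplier with symbol $\overline{\mathcal F\psi}$. It commutes with conjugation, and the image of $PW_B^2$ contains $PW_B^2$. The second measurement equals $|\mathcal V_\psi f(y,0)-\mathcal V_\psi f(x,0)|$. So it suffices to take preimages of the two signals in Theorem 2.3. ∎

## Appendix A

We prove Lemma 3.1 with the usual canonical products, cf. [12].

Let $\lambda_l$, $l\ne0$, be real numbers with $|\lambda_l-l|\le1/2$, and put

$$G(z)=\prod_{l\ge1}(1-z/\lambda_l)(1-z/\lambda_{-l}).$$

On compact sets the paired factors are $1+O(l^{-2})$, uniformly in the sequence. For $|\Im z|\ge1$, integrate $\partial_r\log|1-z/r|$ from $l$ to $\lambda_l$ and sum over $l$. This gives

$$\Big|\log|G(z)|-\log\Big|\frac{\sin\pi z}{\pi z}\Big|\Big|\le\int_{|r|\ge1/2}\frac{|z|\,dr}{|r|\,|r-z|}\le C\log(2+|z|).$$

Since the zeros are real, $|G(x+iy)|$ increases with $|y|$. Therefore

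$$|G(z)|\le C(1+|z|)^Ce^{\pi|\Im z|},\qquad z\in\mathbb C,\tag{A.1}$$

with an absolute constant $C$. For $z\in U/M$, each single factor is at least $2/M$. So $G$ is bounded below on $U/M$ by a positive constant depending only on $M$.

Now let $m/M<2\sigma$. Suppose that $m$ points, counted with multiplicity, are given in each interval $[lM-\frac M2,lM+\frac M2]$ with $l\neq0$. Distribute them among $m$ sequences $(M\lambda_l)$ as above, with products $G_1,\dots,G_m$. Fix a real Schwartz function $\kappa\in PW^2_{\sigma-m/(2M)}$ with $\kappa\ge1/2$ on $U$, and put

$$\chi(t)=\kappa(t)\prod_{j=1}^mG_j(t/M).$$

By (A.1) and the Paley-Wiener-Schwartz theorem, $\chi\in PW^2_\sigma$. It vanishes at the given points with the given multiplicities, and it is bounded below on $U$. By Cauchy's estimates, $\chi$ and its derivatives decay faster than any power. All these bounds are uniform in the points.

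For (a), choose $M>2$ and $m\geq1$ so that $m/M<2\sigma$ and every interval of length $M$ contains at most $m$ points of $Z$. Add points where necessary and form $\chi$. Let $h$ be $\chi$ times a nonzero real polynomial vanishing on $Z\cap[-\frac M2,\frac M2]$.

For (b), it suffices by translation to construct $\psi_0$. Form $\chi$ from the roots of $q_l(\cdot-lM)$, $l\ne0$, and put $\psi_0p=\chi\,[p/\chi]_{q_0}$. Then $[\psi_0p]_{q_0}=p$, and $[\tau_l\psi_0p]_{q_l}=0$ for $l\neq0$. The required estimate follows from (3.1) and the bounds on $\chi$. ∎
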